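# Three Derivatives Suffice: An Exact Structural Stability Principle for One Dynamic Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

The Structural Stability Principle of Dash and Druzdzel says that a dynamic variable can have a stable equilibrium only if it lies on a feedback loop. We determine how far this condition can be strengthened for recursive causal graphs with one dynamic variable $x$, of any order $n$, and any number of static variables. Such a graph carries an asymptotically stable model with locally Lipschitz mechanisms if and only if $x^{(n)}$ receives instantaneous feedback from $x$, from $x^{(n-1)}$ and, when $n\ge4$, from at least one derivative in between. Any intermediate derivative will do. Linear models need feedback from all of $x,\dots,x^{(n-1)}$. Our stabilizing mechanisms are time-invariant, memoryless and globally Lipschitz, and they give global exponential stability, but in general they are not monotone. It follows that we can say exactly which manipulations of static variables force an instability in these graphs.

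## 1 Introduction

An equilibrium causal model can predict the result of a manipulation only if the manipulated system settles down. Dash and Druzdzel [2002] showed that it need not. Their *Structural Stability Principle* requires a stable dynamic variable to have a nonempty feedback set, and their instability theorem follows by manipulating the feedback variables. Neither statement assumes linearity. They asked which manipulations cause an instability in general.

For a variable governed by an equation of order $n$, the linear theory suggests that much more feedback is needed. A stable polynomial has no zero coefficient, so each of $x,\dot x,\dots,x^{(n-1)}$ must act on $x^{(n)}$. One might expect that cutting any of these $n$ channels destroys stability.

We show that without linearity the number of necessary channels is three for every $n\ge4$, and two for $n=2,3$. We also identify all the sets of channels that suffice. The lower bound comes from an oscillation that no mechanism can damp. The upper bound comes from a mechanism whose averaged effect depends on derivatives that it does not receive.

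Our models are those of Iwasaki and Simon [1994]. Later work on the causal meaning of equilibria, such as [Mooij *et al.*, 2013], takes stability as a hypothesis. The closest graphical results concern linear systems. Belabbas [2013] gave necessary conditions and sufficient conditions for a zero pattern to contain a stable matrix, and Poças *et al.* [2026] strengthened the necessary ones. On our graphs these conditions demand all $n$ channels. Belabbas [2026] formulates the question for nonlinear dynamics too, but treats the linear case. In control theory, missing measurements have been compensated by delays [Niculescu and Michiels, 2004], discrete memory [Artstein, 1996] and time-varying gains [Moreau and Aeyels, 2004]. Our models have none of these. We know of no earlier continuous, time-invariant, memoryless feedback that stabilizes a chain of integrators of arbitrary length from a bounded number of its coordinates.

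Section 2 defines the models and the criterion. Section 3 shows that the criterion is necessary. Section 4 develops the tools for the converse, Section 5 proves the theorems, and Section 6 discusses their scope.

We write $x_i=d^ix/dt^i$. The state is $z=(x_0,\dots,x_{n-1})$, its last coordinate is $u=x_{n-1}$, and $|z|$ is its $\ell_1$ norm. A function $F$ is *self-similar* if $F(2p)=2F(p)$. We put $a_+=\max(a,0)$.

## 2 Dynamic Causal Models and Stability

**Definition 1 (dynamic causal graph).** A *dynamic causal graph of order $n\ge1$* has vertices $x_0,\dots,x_n$ and finitely many real *static variables*. It has an *integration link* $x_{i+1}\to x_i$ for each $i<n$. Its other arcs, called *ordinary*, form an acyclic graph, and none of them enters $x_0,\dots,x_{n-1}$.

A *model* on such a graph $G$ assigns a *mechanism* to $x_n$ and to each static variable. A mechanism is a locally Lipschitz function of the variable's parents. It may ignore some of them; Section 6.1 removes this convention.

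**Definition 2 (feedback orders).** $S(G)$ is the set of $i<n$ for which a directed path of ordinary arcs leads from $x_i$ to $x_n$.

Substituting the static variables gives

$$\dot x_i=x_{i+1}\quad(i<n-1),\qquad \dot u=f(z),\tag{1}$$

where $f$ is locally Lipschitz and depends only on the $x_i$ with $i\in S(G)$. The model is *stable* if (1) has a locally asymptotically stable equilibrium. By translating $x$ we may place it at $z=0$. The model is *globally exponentially stable* if all solutions satisfy $|z(t)|\le Ce^{-ct}|z(0)|$ for fixed $C,c>0$.

In this notation, the Structural Stability Principle says that stability requires $0\in S(G)$. We replace it with the following condition.

**Definition 3 (adequate feedback).** A set $S\subseteq\{0,\dots,n-1\}$ is *adequate* if it contains $0$ and $n-1$ and, when $n\ge4$, at least one other element.

## 3 Feedback Without Stability

### 3.1 Position and Damping

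In the ideal gas equations of Dash and Druzdzel, the height of a piston acts on its acceleration through the pressure, but the velocity does not act on the acceleration. Thus $n=2$ and $S=\{0\}$. This graph passes their test, yet no choice of mechanisms makes it stable.

**Lemma 1.** *If $G$ has a stable model, then $0,n-1\in S(G)$.*

**Proof:** If $0\notin S(G)$, every point $(c,0,\dots,0)$ is an equilibrium, so the origin is not attracting.

Suppose that $n-1\notin S(G)$. Stability implies that, at some time, the flow maps a small closed ball into the concentric ball of half its radius. Approximate $f$ locally uniformly by smooth functions independent of $u$. The approximating flows have zero divergence and preserve volume. They also converge uniformly on the ball up to that time, which is a contradiction. $\square$

### 3.2 An Oscillation That Cannot Be Damped

From order four onward there is a further obstruction. We find it by following sign changes around the feedback loop, as in the theory of cyclic systems [Mallet-Paret and Smith, 1990].

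**Lemma 2.** *If $n\ge4$ and $S(G)=\{0,n-1\}$, then $G$ has no stable model.*

**Proof:** Suppose that $\dot u=f(x_0,u)$ is stable. We consider only solutions that remain near the origin and converge to it.

The equilibrium is isolated, so $f(c,0)\ne0$ for small $c\ne0$. If $f(c,0)>0$ for small $c>0$, a solution starting with all coordinates positive keeps them positive, and $x_0$ increases forever. This is impossible. The same argument applies for $c<0$. Hence $cf(c,0)<0$ for small $c\ne0$.

Start a solution with $x_0=0$ and $x_1,\dots,x_{n-2}>0$. Let $(0,t_1)$ be the maximal interval on which $x_0>0$. At every zero of $u$ in this interval we have $\dot u<0$. So $u$ is first positive and then negative, where either phase may be absent. Therefore $x_{n-2}$ first increases and then decreases. Since it starts positive, it too is first positive and then, possibly, negative. By downward induction, the same holds for each of $x_{n-2},\dots,x_1$. Each of these keeps decreasing once it is negative.

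If $t_1=\infty$, then $x_{n-2}$ never becomes negative, because it tends to zero. But then $x_{n-3}$ never falls below its positive initial value. Thus $t_1<\infty$. For $x_0$ to return to zero, $x_1$ must become negative before $t_1$, and therefore so must $x_2,\dots,x_{n-2}$. All of these are negative at $t_1$.

Let $\tau$ be the zero of $x_2$. Then $x_1(\tau)>x_1(0)$, and $x_3\le0$ on $[\tau,t_1]$. On that interval,

$$\frac{d}{dt}\left(x_1^2-2x_0x_2\right)=-2x_0x_3\ge0 .$$

The product $x_0x_2$ vanishes at both ends, so $|x_1(t_1)|>|x_1(0)|$.

At $t_1$ we are in the initial situation with signs reversed. Repeating the argument, $x_1$ alternates infinitely often between values above $x_1(0)$ and values below $-x_1(0)$. It cannot converge to zero. $\square$

## 4 Responding to a Missing Derivative

### 4.1 Phase Locking

Consider the mechanism $\dot u=B+A\cos(\nu(u-Cx_k))$ with $\nu$ large. It reads only $u$ and $x_k$, but its average effect depends on the speed $x_{k+1}$ at which the ripples pass. The underlying equation is that of Adler [1946], and the next lemma is an elementary case of homogenization [Piccinini, 1978]. For $A\ge0$ put

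$$\rho(w,A)=\operatorname{sgn}(w)\sqrt{(w^2-A^2)_+},\qquad \Gamma(w,A)=w-\rho(w,A).$$

**Lemma 3.** *Suppose that $\dot w_N=\alpha_N+A_N\cos(\nu_Nw_N)$ on an interval, with $\nu_N\to\infty$. Suppose also that the continuous functions $w_N,\alpha_N,A_N$ converge uniformly to $w,\alpha,A$, with $A\ge0$. Then $\dot w=\rho(\alpha,A)$.*

**Proof:** First take constant coefficients. If $|\alpha|\le A$, a solution stays within one period. Otherwise it crosses each period $2\pi/\nu_N$ in time $2\pi/(\nu_N\sqrt{\alpha^2-A^2})$. In both cases its displacement in time $t$ is $\rho(\alpha,A)t+O(1/\nu_N)$.

In general, fix $t_0$ and $\delta>0$. Near $t_0$ and for large $N$, the right side lies between the two functions $\alpha(t_0)\pm\delta+A(t_0)\cos(\nu_Nw_N)$. By scalar comparison, the difference quotients of $w$ near $t_0$ lie between the values $\rho(\alpha(t_0)\pm\delta,A(t_0))$. Let $\delta\to0$. $\square$

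Taking $w=u-Cx_k$, we see that the mechanism above acts in the limit as

$$\dot u=B+\Gamma(Cx_{k+1}-B,A).\tag{2}$$

Sums of these responses approximate arbitrary ones. The proof follows the duality argument of Cybenko [1989].

**Lemma 4.** *Let $P$ be a locally compact separable metric space. Consider the functions $\Gamma(cv-b,a(p))$, where $c\ne0$ and $b$ are real and $a\ge0$ is continuous with compact support. Their finite sums are dense in $C_0(P\times\mathbb R)$.*

**Proof:** We have $|\Gamma(w,A)|\le\min(A,A^2/|w|)$ and $\Gamma(\lambda w,|\lambda|A)=\lambda\Gamma(w,A)$. So the sums form a linear subspace of $C_0(P\times\mathbb R)$. Let a finite signed measure $\mu$ annihilate it.

For compact $Q\subseteq P$, put $\mu_Q=\mu(Q\times\cdot)$. Letting $a$ decrease to the indicator of $Q$ shows that $\mu_Q$ annihilates every $\Gamma(cv-b,1)$. It therefore annihilates all translates and dilates of $\Gamma(v+1,1)-\Gamma(v,1)$. This function is integrable and not zero, so its Fourier transform is nonzero at some nonzero frequency. By dilation, the Fourier transform of $\mu_Q$ vanishes at every nonzero frequency. Hence $\mu_Q=0$ for all $Q$, and $\mu=0$. The Hahn–Banach theorem finishes the proof. $\square$

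### 4.2 Preserving Stability in a Limit

Let $\Omega=\{z:x_0\ne0\}$, and fix a time $T>0$.

**Definition 4 (laws and paths).** A *law* is a continuous self-similar function $\varphi:\Omega\to\mathbb R$ with $|\varphi(z)|\le C|z|$ for some *bound* $C$. A *path* is a Lipschitz map $z:[0,T]\to\mathbb R^n\setminus\{0\}$ with $\dot x_i=x_{i+1}$ for $i<n-1$. It *follows* $\varphi$ if $\dot u=\varphi(z)$ almost everywhere, and it *halves* if $|z(T)|<|z(0)|/2$. A law is *contracting* if every path that follows it halves.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence, at almost every time on any path,

$$x_i=0\quad\Longrightarrow\quad x_i=x_{i+1}=\dots=x_{n-1}=\dot u=0.\tag{3}$$

In particular, a path lies in $\Omega$ at almost every time.

Suppose that the laws $\varphi_N$ have a common bound, and that $z_N$ follows $\varphi_N$ with $1\le|z_N(0)|\le2$. Gronwall's inequality bounds $|z_N|$ above and away from zero. So a subsequence converges uniformly to a path, which we call a *limit path* of $(\varphi_N)$.

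**Lemma 5.** *Let the laws $\varphi_N$ have a common bound, and let $\varphi$ be a contracting law.*

1. *If every limit path halves, then $\varphi_N$ is contracting for large $N$.*
2. *This holds in particular if $\varphi_N\to\varphi$ locally uniformly on $\Omega$.*
3. *There is a margin $\eta>0$ such that every path with $|\dot u-\varphi(z)|\le\eta|z|$ almost everywhere halves.*

**Proof:** A path that fails to halve can be scaled by a power of two so that $1\le|z(0)|\le2$. A uniform limit of such paths also fails to halve. This gives part 1. In part 2, every limit path follows $\varphi$, because it lies in $\Omega$ almost everywhere. For the same reason, counterexamples to part 3 with $\eta\to0$ would have a limit that follows $\varphi$ and fails to halve. $\square$

We will add responses together by letting them act in turn. Let $\Phi(z,\theta)$ be continuous and of period one in $\theta$. Suppose that $z_N\to z$ uniformly and $\ell_N\to\ell$ in $C^1$ on a compact interval, with $\dot\ell\ne0$. Changing variables and averaging over periods gives the weak convergence

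$$\Phi(z_N,N\ell_N)\rightharpoonup\int_0^1\Phi(z,\theta)\,d\theta.\tag{4}$$

**Lemma 6.** *Let $\varphi$ be contracting with margin $\eta$, and let $0\le i\le n-2$. Let $\Phi$ be continuous on $\Omega\times\mathbb R/\mathbb Z$ and independent of $\theta$ where $x_i=0$. Suppose that the $\Phi(\cdot,\theta)$ are laws with a common bound, and that*

*(i) $\left|\int_0^1\Phi(z,\theta)\,d\theta-\varphi(z)\right|\le\eta|z|$ on $\Omega$;*

*(ii) $|\Phi(z,\theta)-\varphi(z)|\le\eta|z|$ for all $\theta$ when $x_{i+1}=\dots=x_{n-1}=0$.*

*Then $\Phi(z,N\log_2|x_i|)$ is a contracting law for all large integers $N$.*

**Proof:** These functions are laws with a common bound. Take a limit path. By (3), at almost every time either $x_ix_{i+1}\ne0$ or $x_{i+1}=\dots=x_{n-1}=0$. In the first case, apply (4) locally with $\ell=\log_2|x_i|$, and then (i). In the second case, apply (ii) and the continuity of $\Phi$. Thus $|\dot u-\varphi(z)|\le\eta|z|$ almost everywhere, and Lemma 5 applies. $\square$

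## 5 Theorems

In Lemmas 7–10 we assume that either $n\ge4$ and $1\le j\le n-2$, or $n=3$ and $j=2$. We seek a contracting law that reads only $x_0$, $x_j$ and $u$.

We begin with a law that reads the whole state and remove its arguments one at a time. The averaging in Lemma 6 stops working when $x$ is at rest. We therefore keep the law equal to $-x_0$ wherever $|x_j|$ is very small compared with $|x_0|$. This modification can trap a path on $x_j=0$, so the initial law must tolerate being trapped.

**Definition 5 (sticky path).** A path is *sticky* for $\varphi$ if, at almost every time, either $\dot u=\varphi(z)$, or

$$x_j=\dots=x_{n-1}=\dot u=0\quad\text{and}\quad x_0\varphi(z)\ge0.$$

**Lemma 7.** *There are a law $\varphi$ and a time $T$ such that every sticky path for $\varphi$ halves.*

**Proof:** Let $d=1$ if $n=3$, and $d=2$ if $n\ge4$. Put $y=x_{n-d}$ and $s=(x_0,\dots,x_{n-d-1})$, so that $s$ has at least two coordinates. For an integer $N$, put $\varepsilon=N^{-2}$. Let $\varphi_N$ be the law obtained by solving

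$$(1+\varepsilon D)^dy=\psi_N(s),\qquad D=d/dt,$$

for $\dot u=D^dy$. The functions $\psi_N$ are chosen below and satisfy $|\psi_N|\le C|s|$. Since $j\le n-d$, a sticky path satisfies

$$(1+\varepsilon D)^dy=\sigma(t)\psi_N(s),\tag{5}$$

where $\sigma\in\{0,1\}$, and $\sigma=0$ only if $y=u=0$ and $x_0\psi_N\ge0$.

*Reduction to $s$.* Use the norm $\|z\|=|s|+|y|+\varepsilon|u|$. Solving (5) gives

$$|y(t)|+\varepsilon|u(t)|\le C_1e^{-t/2\varepsilon}\|z(0)\|+\frac{C_1}{\varepsilon}\int_0^te^{-(t-\tau)/2\varepsilon}|s(\tau)|\,d\tau,$$

with $C_1$ independent of $N$ and $T$. By Gronwall's inequality, sticky paths $z_N$ with $1\le\|z_N(0)\|\le2$ have uniformly bounded norms on $[0,T]$.

Along a subsequence, $s_N\to s$ uniformly and $y_N\rightharpoonup\bar y$, where $\bar y$ is the derivative of the last coordinate of $s$. By (5), $\sigma_N\psi_N-y_N$ is the derivative of a function that tends uniformly to zero. Hence $\sigma_N\psi_N\rightharpoonup\bar y$ also. Moreover,

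$$\limsup\|z_N(T)\|\le(1+2C_1)|s(T)|.$$

It is therefore enough to show that all such limits $s$ satisfy a common exponential decay estimate. For a suitable $T$ and large $N$, all sticky paths then halve in the norm $\|\cdot\|$. After fixing $N$, a multiple of $T$ works for the norm $|\cdot|$.

*The case $n=3$.* We use a spring that is stiffer on the way out than on the way back, a standard device in variable-structure control [Utkin, 1977]:

$$\psi_N=\psi=-x_0\left(2+\frac{x_0x_1}{x_0^2+x_1^2}\right).$$

Here $x_0\psi<0$ on $\Omega$, so $\sigma=1$ almost everywhere and $\bar y=\psi(s)$. The function $2x_0^2+x_1^2$ has derivative $-2x_0^2x_1^2/(x_0^2+x_1^2)$, and no nonzero solution remains on the axes. LaSalle's principle and homogeneity give exponential decay.

*The case $n\ge4$.* Choose a linear form $L$ such that $x^{(n-2)}=L(s)$ is stable. Its coefficient of $x_0$ is negative. A quadratic Lyapunov function gives $\eta>0$ such that $|\bar y-L(s)|\le\eta|s|$ implies uniform exponential decay.

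Let $\chi(\theta)=\cos^{2m}(\pi\theta)$, with $m$ so large that its mean $\bar\chi$ satisfies $\bar\chi\,|x_0+L(s)|\le\eta|s|$. Set

$$\psi_N(s)=L(s)-\chi(N\log_2|x_0|)\,\bigl(x_0+L(s)\bigr).$$

This lies between $L(s)$ and $-x_0$. We show that at almost every time $t_0$,

$$|\bar y-L(s)|\le\bar\chi\,|x_0+L(s)|.\tag{6}$$

The implication (3) holds for $s$ too, with $\bar y$ in place of $\dot u$. If $x_0=0$, it gives $s=0$ and $\bar y=0$. So assume that $x_0\ne0$.

If $x_0L(s)<0$, then near $t_0$ the product $x_0\psi_N$ is negative and bounded away from zero. Thus $\sigma=1$ and $\bar y\ne0$ there. Now $x_1=0$ would, by (3), force both $s=(x_0,0,\dots,0)$ and $\bar y=0$. Such a state has $x_0L(s)<0$, so this occurs only on a null set.

We may therefore assume that $x_1\ne0$. By (4), $\chi(N\log_2|x_0|)\rightharpoonup\bar\chi$ near $t_0$. This proves (6) whenever $\sigma=1$ near $t_0$ for large $N$, and so when $x_0L(s)<0$. It also proves (6) when $L(s)=0$, because $|\sigma\psi_N|\le|L|+\chi\,|x_0+L|$.

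It remains to show that $\sigma=1$ near $t_0$ when $x_0L(s)>0$. On a small interval $I$ around $t_0$, and for large $N$, write

$$\psi(t)=\psi_N(s_N(t))=(x_0+L)(\varrho-\chi),\qquad \varrho=\frac{L}{x_0+L}.$$

Here $\varrho$ stays in a compact subset of $(0,1)$, and $\chi'\ne0$ wherever $0<\chi<1$. The speed $x_1$ is uniformly Lipschitz and bounded away from zero. Hence, with constants independent of $N$,

$$|\psi|+|\dot\psi|/N\ge c>0,\qquad \dot\psi=O(N),\qquad \dot\psi(t)-\dot\psi(t')=O(N^2|t-t'|+1).$$

Within time $O(1/N)$ of the start of $I$ there is an interval $J$, of length $c'/N$, on which $\chi>\varrho$. On $J$ we have $x_0\psi<0$, so $\sigma=1$.

Suppose that $\sigma=1$ from the start of $J$ up to a time $t\in I$ at or beyond its end. By (5), $y(t)$ and $\dot y(t)$ are averages of past values of $\psi$ and $\dot\psi$, with lag density $\tau\varepsilon^{-2}e^{-\tau/\varepsilon}$, up to errors exponentially small in $N$. Thus

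$$y(t)=\psi(t)+O(1/N),\qquad u(t)=\dot\psi(t)+O(1).$$

So $(y,u)\ne(0,0)$ at $t$, and $\sigma=1$ for a little longer. By continuation, $\sigma=1$ on all of $I$ after the start of $J$. This proves (6). $\square$

Fix this $T$ from now on.

**Definition 6 (anchored law).** A law is *anchored of depth $k$* if it equals $F(x_0,\dots,x_k,|x_j|,u)$ for a function $F(x_0,\dots,x_k,r,u)$ with the following properties. It is continuous and self-similar on $\{x_0\ne0,\ r\ge0\}$, and for some $\delta>0$ it equals $-x_0$ whenever $r\le\delta|x_0|$.

We treat $r$ as a separate argument of $F$ even when $j\le k$.

**Lemma 8.** *There is a contracting anchored law of depth $n-2$.*

**Proof:** Take $\varphi$ from Lemma 7. Let $\zeta:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put

$$F_N=\varphi-\zeta(Nr/|x_0|)\,(x_0+\varphi).$$

On a limit path of these laws, $\dot u=\varphi$ almost everywhere that $x_j\ne0$. Almost everywhere that $x_j=0$, the conclusion of (3) holds and $\dot u=0$ lies between $\varphi$ and $-x_0$. So $x_0\varphi\ge0$ there. Every limit path is therefore sticky, and Lemma 5 applies. $\square$

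**Lemma 9.** *Let $0\le k\le n-3$. If there is a contracting anchored law of depth $k+1$, then there is one of depth $k$.*

**Proof:** Put $v=x_{k+1}$ and $p=(x_0,\dots,x_k,r,u)$. Write the given function as $-x_0+E(p,v)$, where $E=0$ for $r\le\delta|x_0|$. By Lemma 5, we may multiply $E$ by a cutoff so that it also vanishes when $|(p,v)|/|x_0|$ is large. Let $\eta$ be a margin for the resulting law.

*Expansion.* Let $P$ be the set $\{p:x_0\ne0,\ r>\delta|x_0|/2\}$ with $p$ and $2p$ identified. Then $E/|x_0|$ is a compactly supported continuous function of $(p,v/|x_0|)\in P\times\mathbb R$. Lemma 4 gives

$$\Bigl|E(p,v)-\sum_{l=1}^M\Gamma\bigl(c_lv-b_l|x_0|,\,a_l(p)\bigr)\Bigr|\le\frac\eta2|x_0|.$$

The $a_l\ge0$ are continuous, self-similar and $O(|x_0|)$, and they vanish for $r\le\delta|x_0|/2$.

*Separating the terms.* Choose continuous functions $\tau_l:\mathbb R/\mathbb Z\to[0,1]$ supported inside $\left(\frac{l-1}{2M},\frac l{2M}\right)$. Choose continuous periodic functions $\beta,\gamma$ of mean zero with $\beta=2Mb_l$ and $\gamma=1$ on the support of $\tau_l$. Let $\lambda$ be continuous, zero on $[0,\delta/4]$ and one on $[\delta/2,\infty)$. Define

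$$B(p,\theta)=-x_0+\lambda(r/|x_0|)\bigl(\beta(\theta)|x_0|+\gamma(\theta)x_0\bigr),$$

$$\Phi=B(p,\theta)+\sum_l\Gamma\bigl(2M(c_lv-b_l|x_0|),\,2M\tau_l(\theta)a_l(p)\bigr).$$

The mean of $B$ is $-x_0$. If each $\tau_l$ equals one on enough of its interval, the mean of $\Phi$ is within $\eta|x_0|$ of $-x_0+E$. When $x_1=\dots=x_{n-1}=0$, we have $r=0$ and both functions equal $-x_0$. So Lemma 6 applies with $i=0$.

Substitute $\theta=N_1\log_2|x_0|$ for a large integer $N_1$. Wherever the $l$th amplitude is nonzero, $B=2Mb_l|x_0|$. The resulting contracting law therefore has the form

$$B(p)+\sum_l\Gamma\bigl(C_lv-B(p),\,A_l(p)\bigr).\tag{7}$$

The $A_l$ have disjoint closed supports in $\{x_0\ne0\}$, and they vanish near the points where $|x_0|$ is a power of two. For $r\le\delta|x_0|/4$ we have $B=-x_0$ and all $A_l=0$.

*Removing $v$.* Put $\langle x_0\rangle=2^{\lfloor\log_2|x_0|\rfloor}$ and

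$$F_N(p)=B(p)+\sum_lA_l(p)\cos\frac{N(u-C_lx_k)}{\langle x_0\rangle}.$$

These give anchored laws of depth $k$ with a common bound. Near any point of $\Omega$, either all $A_l$ vanish, or only one is present and $\langle x_0\rangle$ is constant. By Lemma 3, in the form (2), every limit path follows (7). Lemma 5 finishes the proof. $\square$

**Lemma 10.** *There is a contracting law $f(x_0,x_j,u)$ that is globally Lipschitz and vanishes when $|x_j|+|u|\ge R|x_0|$, for some $R$. For $n\ge4$ it can be taken even in $x_j$.*

**Proof:** Lemmas 8 and 9 give a contracting law $F(x_0,|x_j|,u)$. Cut $F$ off outside a wide cone $r+|u|<R|x_0|$. Then $F/|x_0|$ has compact support modulo doubling, so it can be approximated uniformly by smooth functions with the same property. Both changes preserve contraction, by Lemma 5. A self-similar function that is locally Lipschitz away from the origin is globally Lipschitz. $\square$

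The graph may force two of the three arguments through a single static variable before they meet the third. The next lemma shows that this does no harm. The idea of letting one real value name a small region of the plane comes from Kolmogorov [1957].

**Lemma 11.** *Let $n\ge4$ and $1\le j\le n-2$. Let $(a,b,c)$ be any ordering of $(x_0,x_j,u)$. There are globally Lipschitz self-similar functions $g,h$ such that $g(a,h(b,c))$ is a contracting law.*

**Proof:** We may assume that $b$ is a lower derivative than $c$. Put $q=(b,c)$, and write the law of Lemma 10 as $f(a,q)$. In *Case I*, $b=x_0$. In *Case II*, $(a,b,c)=(x_0,x_j,u)$.

We may assume that $f(a,q)=f(a,0)$ for $|c|\ge R|b|$, with $R\ge1$. In Case I both sides are already zero. In Case II, multiply $f(a,q)-f(a,0)$ by a Lipschitz cutoff in $|c|/(R|b|)$. By (3), almost always either $b\ne0$ or $q=0$. So the limit paths as $R\to\infty$ follow $f$, and Lemma 5 applies.

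Let $\delta>0$ be small, and define the following.

| | Case I | Case II |
|---|---|---|
| $h_0(q)$ | $f(0,q)$ | $(\lvert b\rvert-\lvert c\rvert)_+$ |
| $g_0(a,\xi)$ | $\xi$ | $f(a,(\xi_+,0))$ |
| $\Delta(a,q)$ | $f(a,q)-f(0,q)$ | $f(a,q)-f(a,0)$ |
| $Q\subset\mathbb R^2\setminus\{0\}$ | $\lvert c\rvert\le R\lvert b\rvert$ | $\delta\lvert b\rvert\le\lvert c\rvert\le R\lvert b\rvert$ |

Below, $O(\cdot)$ hides only constants that depend on $f$. In both cases $\Delta=O(|q|)$.

Cover $Q$ by the sets $2^kU_l$, $k\in\mathbb Z$, for finitely many open discs $U_l$ of radius at most $\delta$, with centres $q_l$ satisfying $1\le|q_l|\le2$. Choose their closures to avoid $b=0$, and in Case II also $c=0$. Take smooth weights $w_l\ge0$ on $\mathbb R^2\setminus\{0\}$, invariant under doubling and supported in $\bigcup_k2^kU_l$. Require $\sum w_l\le1$, with equality on $Q$.

Choose nonzero codes $\xi_l$, no two of which have a power of two as their ratio. In Case I require $|\xi_l-f(0,q_l)|\le\delta$. In Case II require $\xi_l<0$. Take tent functions $\beta_l$ with $\beta_l(\xi_l)=1$, so narrow that the sets $2^k\operatorname{supp}\beta_l$ are pairwise disjoint. Put

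$$g(a,\xi)=g_0(a,\xi)+\sum_{l,k}\beta_l(2^{-k}\xi)\,\Delta(a,2^kq_l).$$

This function is Lipschitz and self-similar. It satisfies

$$g(a,\xi)=f(a,q)+O(\delta|q|)\tag{8}$$

when $q\in2^kU_l$ and $\xi=2^k\xi_l$. It also satisfies (8) when $q\notin Q$ and $\xi=h_0(q)$. In Case II this uses that $f$ is even in $b$.

Let $J_l(q)$ be consecutive subintervals of $[0,1]$ of lengths $w_l(q)$. Put $\tau_l=\min(1,\operatorname{dist}(\theta,\mathbb R\setminus J_l)/\delta')$ and

$$H(q,\theta)=h_0(q)+\sum_l\tau_l(q,\theta)\bigl(2^k\xi_l-h_0(q)\bigr),\qquad H(0,\theta)=0.$$

In each nonzero term, $k$ is determined by $q\in2^kU_l$. We apply Lemma 6 to $\Phi=g(a,H(q,\theta))$, with $x_i=b$.

Estimate (8) holds for $\xi=H(q,\theta)$ outside a set of $\theta$ whose measure tends uniformly to zero with $\delta'$. The bound of $\Phi$ does not depend on $\delta'$. So (i) holds if we choose first $\delta$ and then $\delta'$ small.

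In (ii) we have $c=0$. In Case II this gives $H=|b|$ and $\Phi=f$. In Case I we also have $a=0$, so $\Phi=H=f+O(\delta|q|)$. Thus (ii) holds.

We may therefore take $h(q)=H(q,N\log_2|b|)$ for large $N$. This function is Lipschitz, because $H$ depends on $\theta$ only where $|b|$ is comparable with $|q|$. $\square$

**Theorem 1 (structural stability).** *For a dynamic causal graph $G$ as in Definition 1, the following are equivalent.*

1. *$G$ has a stable model.*
2. *$S(G)$ is adequate.*
3. *$G$ has a globally exponentially stable model with globally Lipschitz mechanisms.*

**Proof:** Statement 3 implies statement 1, and statement 1 implies statement 2 by Lemmas 1 and 2.

Assume statement 2. For $n\le2$, take a stable linear law $f$. For $n=3$, take the law $f(x_0,x_2)$ of Lemma 10. For $n\ge4$, take that of Lemma 10 with some $j\in S(G)\setminus\{0,n-1\}$.

Choose paths of ordinary arcs from the arguments of $f$ to $x_n$ that form a tree directed toward $x_n$. The arguments are its leaves, since no ordinary arc enters them. Let every vertex with one tree parent copy that parent, and set the static variables outside the tree to zero.

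If the paths merge at a single vertex, let that vertex compute $f$. For $n=1$, let $x_n$ do so. Otherwise two paths merge first and later meet the third. Assign the functions $h$ and $g$ of Lemma 11 to these two vertices.

The resulting equation (1) is globally Lipschitz, and every nonzero solution halves in a fixed time. This gives global exponential stability. $\square$

Manipulating a set $V'$ of static variables replaces their mechanisms by constants. Write $G_{V'}$ for $G$ with the arcs into $V'$ removed.

**Theorem 2 (forced instability).** *Let $G$ be as in Definition 1, and let $V'$ be a set of static variables. If $S(G_{V'})$ is not adequate, then no model on $G$ is stable after a manipulation of $V'$. If it is adequate, then some model on $G$ is globally exponentially stable both before and after every manipulation of $V'$.*

**Proof:** The first claim is Theorem 1 for $G_{V'}$. For the second, carry out the construction of Theorem 1 in $G_{V'}$ and regard the result as a model on $G$. Its tree avoids $V'$, so manipulating $V'$ leaves (1) unchanged. $\square$

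## 6 Discussion

For one dynamic variable, the Structural Stability Principle can be strengthened in exactly two ways. The derivative $x^{(n-1)}$ must feed back, and from order four onward one intermediate derivative must also feed back. No further graphical condition is necessary for all locally Lipschitz models. The criterion depends only on reachability, so it is unaffected by how finely the static feedback is resolved.

### 6.1 The Class of Mechanisms

Theorem 1 does not rely on ignored arcs. Add $\lambda$ times the sum of its parents to each constructed mechanism. For all but finitely many $\lambda$, every mechanism then depends on every parent. The function $f$ changes by $O(|\lambda||z|)$, so for small $\lambda$ the margin in Lemma 5 preserves stability.

An exponentially stable model with continuously differentiable $f$ has a stable linearization [Khalil, 2002], and so needs all $n$ channels. Differentiability alone does not impose this requirement on equation (1). We show this by perturbing the degree of homogeneity, as in [Bhat and Bernstein, 2005].

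**Proposition 1.** *If $S$ is adequate, then (1) is globally asymptotically stable for some continuously differentiable $f$ that depends only on the $x_i$ with $i\in S$.*

**Proof:** For $n\le2$, use a linear law. Otherwise take $f$ from Lemma 10. By one more approximation, we may assume that $f$ is smooth except where all its arguments vanish. For small $\kappa>0$, put $\mu=|x_0|^\kappa$ and

$$f_\kappa=\mu^nf(x_0,\ x_j/\mu^j,\ u/\mu^{n-1}),$$

extended by zero at $x_0=0$. Let $\Lambda$ multiply each $x_i$ by $2^{1+i\kappa}$. Then $f_\kappa(\Lambda z)=2^{1+n\kappa}f_\kappa(z)$. The partial derivative in $x_i$ therefore scales by $2^{(n-i)\kappa}>1$, and it tends to zero as the arguments tend to zero. So $f_\kappa$ is continuously differentiable.

As $\kappa\to0$, $f_\kappa\to f$ locally uniformly. For small $\kappa$, solutions starting in $K=\{|z|\le3\}$ thus remain in a fixed ball until time $2T$, when they lie in $\{|z|\le1\}\subseteq\Lambda^{-1}K$. The map $\Lambda$ takes solutions to solutions after a rescaling of time. Applying the same statement to every $\Lambda^kK$, $k\in\mathbb Z$, gives stability and global convergence. $\square$

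### 6.2 Future Directions

Our nonlinear mechanisms oscillate on many scales, and the proof gives no useful bound on their Lipschitz constants. They also lack the invertibility in each argument that Dash and Druzdzel assume of their equations. Lemmas 1 and 2 apply under that assumption, but we have not shown that adequate feedback suffices under it. How many channels do monotone mechanisms need? How many do analytic ones need?

We have also left open the case of several dynamic variables of higher order that share feedback loops. Lemma 2 shows that a criterion for those graphs must take account of the lengths of the chains of integration links.

## References

[Adler, 1946] R. Adler. A study of locking phenomena in oscillators. *Proceedings of the IRE*, 34:351–357, 1946.

[Artstein, 1996] Z. Artstein. Examples of stabilization with hybrid feedback. In *Hybrid Systems III*, LNCS 1066, pages 173–185. Springer, 1996.

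[Belabbas, 2013] M.-A. Belabbas. Sparse stable matrices. arXiv:1304.3478, 2013.

[Belabbas, 2026] M.-A. Belabbas. Structural stability of systems and cycle covers in random graphs. arXiv:2610.01607, 2026.

[Bhat and Bernstein, 2005] S. P. Bhat and D. S. Bernstein. Geometric homogeneity with applications to finite-time stability. *Mathematics of Control, Signals, and Systems*, 17:101–127, 2005.

[Cybenko, 1989] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems*, 2:303–314, 1989.

[Dash and Druzdzel, 2002] D. Dash and M. J. Druzdzel. Caveats for causal reasoning with equilibrium models. Manuscript, University of Pittsburgh, October 2002.

[Iwasaki and Simon, 1994] Y. Iwasaki and H. A. Simon. Causality and model abstraction. *Artificial Intelligence*, 67:143–194, 1994.

[Khalil, 2002] H. K. Khalil. *Nonlinear Systems*, third edition. Prentice Hall, 2002.

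[Kolmogorov, 1957] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114:953–956, 1957.

[Mallet-Paret and Smith, 1990] J. Mallet-Paret and H. L. Smith. The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *Journal of Dynamics and Differential Equations*, 2:367–421, 1990.

[Mooij *et al.*, 2013] J. M. Mooij, D. Janzing, and B. Schölkopf. From ordinary differential equations to structural causal models: the deterministic case. In *Proceedings of UAI*, 2013. arXiv:1304.7920.

[Moreau and Aeyels, 2004] L. Moreau and D. Aeyels. Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree. *Systems & Control Letters*, 51:395–406, 2004.

[Niculescu and Michiels, 2004] S.-I. Niculescu and W. Michiels. Stabilizing a chain of integrators using multiple delays. *IEEE Transactions on Automatic Control*, 49:802–807, 2004.

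[Piccinini, 1978] L. C. Piccinini. Homogeneization problems for ordinary differential equations. *Rendiconti del Circolo Matematico di Palermo*, 27:95–112, 1978.

[Poças *et al.*, 2026] D. Poças, G. Ramos, and S. Pequito. Graphical stability conditions for sparse matrix spaces: a two-sided gap. arXiv:2611.36120, 2026.

[Utkin, 1977] V. I. Utkin. Variable structure systems with sliding modes. *IEEE Transactions on Automatic Control*, 22:212–222, 1977.
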